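\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\trp}{{\sf T}}
\newcommand\eop{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand\thb{{\overline{\theta}}}
\newcommand\eff{{\rm eff}}
\newcommand\X{{\cal X}}
\newcommand\E{{\rm E}}
\newcommand\PP{\mathbb{P}}
\newcommand\RR{\mathbb{R}}

\begin{document}
\title{How many observations does adaptive D-optimal design need?\\[1ex]
\large Finite-sample bounds for the $p$-step-ahead algorithm\\ in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample size at which a sequential adaptive design becomes nearly locally D-optimal at the unknown true parameter is studied, for generalized linear models with Bernoulli, Poisson or normal responses (known variance) and a convex compact parameter space of dimension $p$. The $p$-step-ahead algorithm of Freise, Gaffke and Schwabe, extended to larger batches, is run with a deep point of a fractional posterior as its estimate, and a finite-sample bound on its D-efficiency is proved. For first-order logit, probit and complementary log-log models on a convex region, in which every admissible linear predictor has a zero and is bounded by $R\ge2$, any fixed efficiency below one is reached with $O(p^2\log(pR))$ observations. For fixed $p$, and under fixed bounds on a curvature constant, on the range of the variance-stabilized mean and on the thinness of the parameter space, the least sample size over all adaptive schemes has the exact order $\log(2+V)$, and the algorithm attains this order. Here $V$ is the integral of the maximal determinant that the $p$-step-ahead algorithm computes. A Poisson model shows that order $p^2$ observations can be necessary. With maximum likelihood estimates in place of deep points, the algorithm can need exponentially more steps.
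\end{abstract}

\section{Introduction}
Sequential schemes which design for the current parameter estimate were shown to yield consistent and asymptotically normal estimators by Chaudhuri and Mykland \cite{CM}, Pronzato \cite{Pr}, and Freise, Gaffke and Schwabe \cite{FGS21}. Taking up a suggestion of Ford, Torsney and Wu \cite{FTW}, Freise, Gaffke and Schwabe \cite{FGS} then studied the $p$-step-ahead algorithm, which samples a whole locally D-optimal saturated design at each step and so shortens the experiment. These results are limit theorems for a fixed parameter space. They do not say how the time needed to reach an efficient design depends on the initial uncertainty, although that uncertainty is the reason for designing sequentially. In a logit model whose linear predictor ranges over $[-R,R]$, the constants in the consistency proofs of \cite{FGS} are exponentially small in $R$.

For one factor, initial search phases were proposed by Neyer \cite{Ne} and Karvanen \cite{Ka}. Logarithmic bounds are known for noisy binary search, see Nowak \cite{No}, and for noiseless multidimensional search by centroid cuts, see Lobel, Paes Leme and Vladu \cite{LPV}. Two papers on logistic regression are closest to our question. Mason, Jun and Jain \cite{MJJ} study the warm-up needed before plug-in designs can be used. Their general bound is exponential in the norm of the parameter, and an adaptive warm-up improves it greatly in some instances. Zhou, Price and Nguyen \cite{ZPN} construct a learner for prediction error whose sample size is polynomial in the optimal one, up to a factor $p^2$ and polylogarithmic factors. Neither paper bounds the D-efficiency of a generated design.

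In the present paper the $p$-step-ahead rule is shown to perform the search by itself, without a separate phase, provided that it employs a deep point of a fractional posterior. The prior mass near the true parameter then enters only through an additive, logarithmic number of exceptional batches (Theorem \ref{t-main}). The bound also involves a curvature constant. For first-order models on convex regions that always contain an informative point, this constant is free of the dimension, the region and the size of the parameter space. If the log-likelihood is also concave, $O(p^2\log(pR))$ observations in batches of size proportional to $p$ suffice, where $R$ measures the size of the parameter space (Corollary \ref{c-unif}).

Lower bounds are proved for arbitrary adaptive schemes. For fixed dimension and fixed regularity constants they determine the order of the required sample size (Theorem \ref{t-match}). The factors $\log R$ and $p^2$ are each needed in some models, although we do not claim that their product is. The choice of the estimator matters: in a complementary log-log model the algorithm with maximum likelihood estimates needs at least order $R/\log R$ steps instead of $\log R$ (Theorem \ref{t-ml}).

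Only models with a linear predictor are treated. After reparametrization they include the Michaelis-Menten and exponential decay models of \cite{FGS}. The numerical constants are crude, and the results concern orders of magnitude.

Sections 2 and 3 introduce the models and the algorithm, and Section 4 collects three lemmas. Upper bounds are stated in Section 5 and lower bounds in Section 6. The appendix gives details of the examples (A.1) and the proofs (A.2 and A.3).

\section{General framework}
The following basic conditions are in force throughout.
\begin{itemize}
\item[(b1)] $\X$ is a compact metric space, $f:\X\to\RR^p$ is continuous, and $f(\X)$ spans $\RR^p$.
\item[(b2)] $\Theta\subseteq\RR^p$ is compact and convex with nonempty interior. By $T$ we denote the smallest interval containing all values $f^\trp(x)\theta$, $x\in\X$, $\theta\in\Theta$.
\item[(b3)] The response at $x$ has mean $G(f^\trp(x)\theta)$ and is Bernoulli, Poisson, or normal with known variance $\sigma^2$. On an open interval containing $T$ the function $G$ is twice continuously differentiable, $G'>0$, and the variance $v(t)$ of a response with mean $G(t)$ is positive.
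\end{itemize}
Put $\varphi=G'/\sqrt v$ and $f_\theta(x)=\varphi(f^\trp(x)\theta)f(x)$. A design $\xi$ is a finitely supported probability measure on $\X$, with information matrix $M(\xi,\theta)=\int f_\theta f_\theta^\trp\,{\rm d}\xi$. A $q$-point design gives weight $1/q$ to each of $q$ points, which need not be distinct. For $q\ge p$ let $d_q(\theta)$ be the maximum of $\det M(\xi,\theta)$ over the $q$-point designs, and let $d_*(\theta)=\det M_*(\theta)$ be the maximum over all designs. The corresponding efficiencies are
\[
\eff_q(\xi,\theta)=\Bigl(\frac{\det M(\xi,\theta)}{d_q(\theta)}\Bigr)^{1/p},\qquad
\eff_*(\xi,\theta)=\Bigl(\frac{\det M(\xi,\theta)}{d_*(\theta)}\Bigr)^{1/p}.
\]
Condition $({\rm SD}^*)(\theta)$ of \cite{FGS} means that $d_p(\theta)=d_*(\theta)$.

An antiderivative $s$ of $\varphi$ is the variance-stabilized mean, which in the three cases of (b3) equals $2\arcsin\sqrt G$, $2\sqrt G$, and $G/\sigma$. Let $L$ be the length of $s(T)$. For Bernoulli responses $L^2<10$. The Hellinger affinity of two distributions is the integral of the square root of the product of their densities. For predictor values $t,t'$ with $w=s(t)-s(t')$ it equals $\cos(w/2)$ in the Bernoulli case and $\exp(-w^2/8)$ otherwise. Hence
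\begin{equation}
1-w^2/8\ \le\ \mbox{affinity}\ \le\ \exp(-w^2/8).\label{e-aff}
\end{equation}

The local norm at $\theta$ is
\[
\Vert a\Vert_\theta=\max_{x\in\X}|f_\theta^\trp(x)\,a|,\qquad a\in\RR^p.
\]
A point $x$ is called {\em $\theta$-extremal} if it attains this maximum for some $a\ne0$. Curvature has to be controlled only at such points.

\medskip\noindent{\em Condition $({\rm C}_\kappa)$, where $\kappa\ge1$}\\
If $\theta\in\Theta$, $x$ is $\theta$-extremal, $t=f^\trp(x)\theta$, and $t'\in T$ satisfies $\kappa\varphi(t)|t'-t|\le1/2$, then
\[
|\varphi(t)/\varphi(t')-1|\le\kappa\varphi(t)|t'-t|.
\]

Every model satisfies $({\rm C}_\kappa)$ with $\kappa=\max\{1,\max_T|(1/\varphi)'|\}$, but that value may be exponentially large in the length of $T$. The following condition of a `first-order model' leads to much smaller values.

\medskip\noindent{\em Condition $({\rm FO})(\varphi_0)$, where $\varphi_0>0$}\\
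The set $f(\X)$ is convex, $\varphi^{-1/2}$ is convex on $T$, and $\max_x\varphi(f^\trp(x)\theta)\ge\varphi_0$ for all $\theta\in\Theta$.

\begin{lemma}\label{l-core}
Under $({\rm FO})(\varphi_0)$, every $\theta$-extremal point $x$ satisfies $\varphi(f^\trp(x)\theta)\ge\varphi_0/6$.
\end{lemma}

The claims in the next three examples are verified in Appendix A.1.

\medskip\noindent{\em Example 1: Binary response.}\\
Let $p\ge2$, let $\X\subseteq\RR^{p-1}$ be a convex body, and $f(x)=(1,x^\trp)^\trp$. Take the logit, probit or complementary log-log link, and assume that for each $\theta\in\Theta$ the linear predictor vanishes somewhere on $\X$. Then $({\rm C}_\kappa)$ holds with $\kappa$ depending only on the link. For the logit link one may take $\kappa=12$.

\medskip\noindent{\em Example 2: Poisson response.}\\
With the same $\X$ and $f$ let $G=\exp$, and assume that for each $\theta\in\Theta$ the largest mean on $\X$ is at least $1$. Then $({\rm C}_{12})$ holds.

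\medskip\noindent{\em Example 3: Exponential decay and Michaelis-Menten.}\\
Let $\X$ be an interval and let the responses be normal. The mean $\beta_1e^{-\beta_2x}$ is obtained with $G=\exp$, $f(x)=(1,x)^\trp$ and $\theta=(\log\beta_1,-\beta_2)^\trp$. For $\X\subseteq(0,\infty)$, the mean $\beta_1x/(\beta_2+x)$ is obtained with $G(t)=-1/t$ for $t<0$, $f(x)=(1,1/x)^\trp$ and $\theta=-(1/\beta_1,\beta_2/\beta_1)^\trp$. These reparametrizations change neither optimal designs nor efficiencies. If for each $\theta\in\Theta$ the largest mean on $\X$ is at least $\sigma$, then $({\rm C}_{12})$ holds in both models.

\section{The algorithm with deep estimates}
A point has {\em depth at least $\alpha$} for a probability measure $\nu$ on $\Theta$ if every closed half-space containing the point has $\nu$-measure at least $\alpha$. For $\alpha>0$ such a point lies in $\Theta$. We use two classical facts. There is always a point of depth at least $1/(p+1)$, by Rado \cite{Ra}. If $\nu$ has a log-concave density, then its mean has depth at least $1/e$, by Gr\"unbaum \cite{Gr} and Lov\'asz and Vempala \cite[Lemma 5.12]{LV}.

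\medskip\noindent\underline{Algorithm}
\begin{itemize}
\item[(o)] {\em Initialization:} Fix a batch size $q\ge p$, a probability measure $\pi_0=\pi$ on $\Theta$, and an attainable depth $\alpha>0$.
\item[(i)] {\em Step $j=0,1,2,\ldots$:} Choose a point $\theta_j$ of depth at least $\alpha$ for $\pi_j$, and a $q$-point design $\eta_j$ with $\det M(\eta_j,\theta_j)=d_q(\theta_j)$. Observe one response at each of its $q$ points. Obtain $\pi_{j+1}$ by multiplying $\pi_j$ by the square root of the likelihood of these responses and normalizing.
\end{itemize}
After $k$ steps there are $n=kq$ observations, with design $\xi_k=\frac1k\sum_{j<k}\eta_j$. All choices are assumed measurable, and ${\cal F}_j$ denotes the information available just before the responses of step $j$ are observed. Given ${\cal F}_j$, these responses are independent and follow (b3) with the true parameter point $\thb\in\Theta$.

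\medskip\noindent{\em Remarks.}\\
1. For $q=p$ this is the algorithm of \cite{FGS}, which admits arbitrary estimators, with a particular estimator and initial design.\\
2. The prior $\pi$ is only a device. The point $\thb$ is fixed, and the guarantees are frequentist. The algorithm uses neither $\kappa$ nor the final sample size.

\section{Some basic properties of the algorithm}
Put $c_q=p/(q-p+1)$. The first lemma rests on the exchange formula of Fedorov \cite{Fe}. Parts (ii) and (iii) are known, see \cite{MSTX} and \cite{SX}.

\begin{lemma}\label{l-ex}
Let $x_1,\ldots,x_q$ form a $q$-point design attaining $d_q(\theta)$. Then:\\
{\rm(i)} each $x_i$ is $\theta$-extremal;\\
{\rm(ii)} $\Vert a\Vert_\theta^2\le c_q\sum_{i=1}^q(f_\theta^\trp(x_i)\,a)^2$ for all $a\in\RR^p$;\\
{\rm(iii)} $(d_q(\theta)/d_*(\theta))^{1/p}\ge\max\{1/e,\,1-(p-1)/q\}$.
\end{lemma}

The second lemma says that the optimized quantities are stable under a change of the parameter, even if the information at most points of $\X$ is not. Its proof adapts the self-concordance argument of Nesterov and Nemirovskii \cite{NN}.

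\begin{lemma}\label{l-stab}
Assume $({\rm C}_\kappa)$. Let $\theta,\theta'\in\Theta$ and $\gamma=\kappa\Vert\theta'-\theta\Vert_\theta<1$. Then:\\
{\rm(i)} $\Vert a\Vert_{\theta'}\le\Vert a\Vert_\theta/(1-\gamma)$ for all $a\in\RR^p$;\\
{\rm(ii)} $|s(f^\trp(x)\theta')-s(f^\trp(x)\theta)|\le\Vert\theta'-\theta\Vert_\theta/(1-\gamma)$ for all $x\in\X$;\\
{\rm(iii)} $(1-\gamma)^{2p}\le d_q(\theta')/d_q(\theta)\le(1-\gamma)^{-2p}$;\\
{\rm(iv)} every $q$-point design $\eta$ attaining $d_q(\theta)$ has $\eff_q(\eta,\theta')\ge1-4\gamma$.
\end{lemma}

From now on $r=1/(4\kappa)$ and $B(\rho)=\{\theta\in\Theta:\Vert\theta-\thb\Vert_\thb\le\rho\}$. For any probability measure $\nu$ on $\Theta$, let $\nu_j$ be obtained from $\nu$ by the updates that produce $\pi_j$ from $\pi$, with the same data. If $x_1,\ldots,x_q$ are the points of $\eta_j$, put
\[
S_j(\theta)=\sum_{i=1}^q\bigl(s(f^\trp(x_i)\theta)-s(f^\trp(x_i)\thb)\bigr)^2,\qquad
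g_j(\nu)=\int\bigl(1-e^{-S_j/8}\bigr)\,{\rm d}\nu_j.
\]
The third lemma is a sequential form of an argument for fractional posteriors due to Walker and Hjort \cite{WH} and Zhang \cite{Zh}. It holds for any ${\cal F}_j$-measurable choice of the batches.

\begin{lemma}\label{l-post}
Assume $({\rm C}_\kappa)$.\\
{\rm(i)} Let $\rho\le r$ and $\theta\in B(\rho)$. Select at most $N$ of the first $k$ steps, the selection of step $j$ being ${\cal F}_j$-measurable. Let $Q^2$, with $Q\ge0$, be the likelihood ratio of $\theta$ against $\thb$ from the selected steps. Then $\E(1-Q)^2\le Nq\rho^2/2$.\\
{\rm(ii)} Let $0<\delta<1$, $\rho=r\sqrt{\delta/n}$ and $\nu(B(\rho))>0$. With probability at least $1-\delta/2$,
\[
\sum_{j<k}g_j(\nu)\le\log\frac{6}{\delta\,\nu(B(\rho))}.
\]
\end{lemma}

\section{Finite-sample efficiency}
For $n=kq$, $0<\delta<1$ and $\rho=r\sqrt{\delta/n}$ with $\pi(B(\rho))>0$, define
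\[
H=\log\frac1{\pi(B(r))},\qquad \Lambda=\log\frac{6\,\pi(B(r))}{\delta\,\pi(B(\rho))}.
\]
The quantity $H$ measures the initial uncertainty and does not depend on $n$. The quantity $\Lambda$ depends on the prior only through its shape near $\thb$.

\begin{theorem}\label{t-main}
Assume $({\rm C}_\kappa)$, and let $\thb\in\Theta$ and $k\ge1$. With probability at least $1-\delta$ there is a set ${\cal E}\subseteq\{0,\ldots,k-1\}$ of exceptional steps such that
\begin{equation}
|{\cal E}|\le\frac{2560\,\kappa^2\max\{1,c_q\}}{\alpha}\,(H+\Lambda),\qquad
\sum_{j<k,\ j\notin{\cal E}}\bigl(1-\eff_q(\eta_j,\thb)\bigr)^2\le\frac{640\,\kappa^2c_q}{\alpha}\,\Lambda.\label{e-main1}
\end{equation}
On the same event,
\begin{equation}
\eff_q(\xi_k,\thb)\ \ge\ 1-\frac{2560\,\kappa^2\max\{1,c_q\}\,(H+\Lambda)}{\alpha k}-26\,\kappa\sqrt{\frac{c_q\Lambda}{\alpha k}}.\label{e-main2}
\end{equation}
\end{theorem}

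Two priors are of interest. One is the uniform distribution on $\Theta$, for which the relevant size is $R=\max_{\theta,\theta'\in\Theta}\Vert\theta'-\theta\Vert_\theta$. In Example 1 the function $\varphi$ is bounded, so $R$ is at most a constant times $\max_{x,\theta}|f^\trp(x)\theta|$. The other prior is built from the maximum that the $p$-step-ahead algorithm computes. Put
\[
J(\theta)=\max_{z_1,\ldots,z_p\in\X}\bigl|\det[f_\theta(z_1),\ldots,f_\theta(z_p)]\bigr|=\sqrt{p^pd_p(\theta)},\qquad V=\int_\Theta J(\theta)\,{\rm d}\theta,
\]
and let $\pi^J$ have density $J/V$. This is Jeffreys' prior with the information at each $\theta$ taken from the best saturated design at that $\theta$. Let $\omega(\theta)\in(0,1]$ be the fraction of the volume of $\{\theta'\in\RR^p:\Vert\theta'-\theta\Vert_\theta\le r\}$ that lies in $\Theta$.

\begin{lemma}\label{l-prior}
Assume $({\rm C}_\kappa)$. For the uniform prior, $H\le p\log(1+4\kappa R)$. For the prior $\pi^J$, $H\le\log(V/\omega(\thb))+p\log(3\kappa p)$. For both priors, $\Lambda\le\log(6/\delta)+\frac p2\log(4n/\delta)$.
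\end{lemma}

\begin{corollary}\label{c-unif}
Assume $({\rm C}_\kappa)$ and a log-likelihood that is concave in $\theta$, as in Examples 1 and 2. Let $\pi$ be uniform and let $\theta_j$ be the mean of $\pi_j$. For $0<\varepsilon,\delta<1$ put $\ell=\log\bigl(p(2+R)/(\varepsilon\delta)\bigr)$. There is a constant $C$, depending only on $\kappa$, such that for every $\thb\in\Theta$:\\[.5ex]
{\rm(i)} if $q=p$ and $k\ge Cp^2\ell/\varepsilon^2$, then $\PP_\thb\bigl(\eff_p(\xi_k,\thb)\ge1-\varepsilon\bigr)\ge1-\delta$;\\[.5ex]
{\rm(ii)} if $q=\lceil2p/\varepsilon\rceil$ and $k\ge Cp\ell/\varepsilon$, then $\PP_\thb\bigl(\eff_*(\xi_k,\thb)\ge1-\varepsilon\bigr)\ge1-\delta$.
\end{corollary}

Part (ii) uses $O(p^2\ell/\varepsilon^2)$ observations and needs no condition of saturated D-optimality. The next result shows that, in Example 1, the normal approximation for the final maximum likelihood estimator $\widehat\theta_k^{\rm(ML)}$ is valid on the same logarithmic time scale.

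\begin{theorem}\label{t-clt}
Consider a sequence of experiments from Example 1 with fixed $p$ and fixed link, run with the uniform prior and the means of the $\pi_j$. Let $\X$, $\Theta$, $\thb$, $q$ and $k$ vary along the sequence in such a way that
\[
\omega(\thb)=1,\qquad d_q(\thb)/d_*(\thb)\to1,\qquad k^{-1}\log\bigl(n(2+R)\bigr)\to0.
\]
Then $\sqrt n\,M_*^{1/2}(\thb)\bigl(\widehat\theta_k^{\rm(ML)}-\thb\bigr)$ converges in distribution to ${\rm N}(0,I_p)$.
\end{theorem}

The second assumption holds if $q\to\infty$, or if $q=p$ and $({\rm SD}^*)(\thb)$ is satisfied.

\section{Lower bounds}
A {\em scheme} takes $n$ observations, choosing each design point as a measurable function of the earlier responses and of an independent randomization. It has {\em $K$ stages} if the observations fall into $K$ consecutive groups, each of which is planned from the responses of earlier groups only. Its design is denoted by $\xi$.

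\begin{theorem}\label{t-low}
For every scheme with $n\ge p$ observations and every $\beta>0$,
\[
\int\PP_\theta\bigl(\eff_p(\xi,\theta)\ge\beta\bigr)\,{\rm d}\pi^J(\theta)\ \le\ \frac{\Gamma}{V}\Bigl(\frac{e^2L^2n}{\beta p}\Bigr)^{p/2},\qquad\mbox{where }\Gamma=(1+L)^n.
\]
For Bernoulli responses and a scheme with $K$ stages one may also take $\Gamma=(en/p)^{p(K-1)}$.
\end{theorem}

The second statement limits what parallel sampling can achieve. A Bernoulli scheme that reaches $\eff_p\ge\beta$ with probability at least $1/2$ for every $\theta$ must have
\[
K\ge\frac{\log(V/2)-\frac p2\log(28/\beta)}{p\log(en/p)}.
\]

Let $n^*(\varepsilon,\delta)$ be the least $n$ for which some scheme satisfies $\PP_\theta(\eff_*(\xi,\theta)\ge1-\varepsilon)\ge1-\delta$ for all $\theta\in\Theta$.

\begin{theorem}\label{t-match}
Fix $p$, $\kappa$, $L_0$, $\omega_0>0$ and $0<\varepsilon,\delta<1$. There is a constant $C$, depending only on these, such that every model with $({\rm C}_\kappa)$, $L\le L_0$ and $\inf_\Theta\omega\ge\omega_0$ satisfies
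\[
C^{-1}\log(2+V)\ \le\ n^*(\varepsilon,\delta)\ \le\ C\log(2+V).
\]
The upper bound is attained by the algorithm with $\pi=\pi^J$, $\alpha=1/(p+1)$ and $q=\lceil2p/\varepsilon\rceil$, and also with $q=p$ if $({\rm SD}^*)(\theta)$ holds for all $\theta$. The lower bound needs neither $({\rm C}_\kappa)$ nor the condition on $\omega$.
\end{theorem}

\noindent{\em Example 1 (continued).}\\
Fix $\X$ and an admissible parameter space $\Theta_1$, and let $\Theta=\lambda\Theta_1$ with $\lambda\to\infty$. Then $R=O(\lambda)$, and $V$ is at least of order $\lambda^{p-1}$. By Corollary \ref{c-unif} and the lower bound above, $n^*(\varepsilon,\delta)$ has the exact order $\log\lambda$.

\medskip\noindent{\em Example 3 (continued).}\\
In the exponential decay model let $\X=[0,1]$, $1\le\beta_1/\sigma\le e$ and $1\le\beta_2\le\lambda$ with $\lambda\to\infty$. Then $V=\sinh(1)\log\lambda$, $L\le e$, and $\omega$ is bounded away from zero. Hence $n^*(\varepsilon,\delta)$ has the exact order $\log\log\lambda$.

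\medskip
The next theorem shows that the dependence on $p$ in Corollary \ref{c-unif}(ii) is best possible up to a factor $\log p$. In its model $\kappa$ and $R$ are bounded by absolute constants.

\begin{theorem}\label{t-dim}
In Example 2 let $\X=[-1,1]^{p-1}$ and $\Theta=\{\theta:0\le\vartheta_1\le1,\ \sum_{i=2}^p|\vartheta_i|\le12\}$. There is an absolute constant $c>0$ such that, for all large $p$, every scheme with $n\le cp^2$ has $\E_\theta\,\eff_*(\xi,\theta)\le1/10$ for some $\theta\in\Theta$.
\end{theorem}

Finally, the deep estimates cannot in general be replaced by maximum likelihood estimates.

\begin{theorem}\label{t-ml}
In Example 1 take the complementary log-log link, $\X=[0,1]$,
\[
\Theta=\{\theta:\lambda\le\vartheta_2\le2\lambda,\ -\vartheta_2\le\vartheta_1\le0\},\qquad\thb=\lambda\,(-3/8,\,3/2)^\trp.
\]
Run the $2$-step-ahead algorithm with $\eta_0$ supported on $\{0,1\}$ and with maximum likelihood estimates $\theta_j$, $j\ge1$. There is an absolute constant $c>0$ such that for all large $\lambda$, with probability at least $1-e^{-\lambda/4}$,
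\[
\eff_2(\xi_k,\thb)\le e^{-\lambda/4}\quad\mbox{for all }1\le k\le c\lambda/\log\lambda.
\]
\end{theorem}

By Corollary \ref{c-unif}(i), $O(\log\lambda)$ steps suffice in this model when the means of the $\pi_j$ are employed. The different initial design is immaterial, since an arbitrary $\eta_0$ adds only one exceptional step in Theorem \ref{t-main}.

\appendix
\section{Appendix}
\subsection{Supplement to the examples}
{\bf Convexity of $\varphi^{-1/2}$.} In the Michaelis-Menten model $\varphi^{-1/2}(t)=\sqrt\sigma\,|t|$ is linear on $t<0$. In all other cases $\varphi$ is log-concave, which suffices. This is clear for the logit, Poisson and decay models, where $\varphi(t)$ equals $1/(2\cosh(t/2))$, $e^{t/2}$ and $e^t/\sigma$. For the probit link, $\varphi^{-2}(t)=m(t)m(-t)$, where Mills' ratio $m(t)=\int_0^\infty e^{-tu-u^2/2}\,{\rm d}u$ is log-convex. For the complementary log-log link, $\varphi^2(t)=u^2/(e^u-1)$ with $u=e^t$, and $(\log\varphi^2)'=2-u/(1-e^{-u})$ is decreasing. So Lemma \ref{l-core} applies in all examples.

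\medskip\noindent{\bf Curvature.} Suppose that $|(\log\varphi)'|\le b$ everywhere and $\kappa\varphi(t)\ge2b$ at extremal points. Then $\kappa\varphi(t)|t'-t|\le1/2$ gives $b|t'-t|\le1/4$, and
\[
|\varphi(t)/\varphi(t')-1|\le e^{b|t'-t|}-1\le2b|t'-t|\le\kappa\varphi(t)|t'-t|.
\]
This yields $({\rm C}_{12})$ for the logit, Poisson and decay models, where $(b,\varphi_0)$ equals $(\frac12,\frac12)$, $(\frac12,1)$ and $(1,1)$.

In the Michaelis-Menten model $\varphi=G^2/\sigma$ and $\varphi_0=\sigma$. At extremal points $G(t)\ge\sigma/\sqrt6$, so $12\varphi(t)|t'-t|\ge4w$ with $w=|t'-t|/|t|$. For $w\le1/8$ one has $|\varphi(t)/\varphi(t')-1|=|(t'/t)^2-1|\le3w$, and $({\rm C}_{12})$ follows.

For each of the three binary links, $\varphi$ tends to zero at $\pm\infty$. Hence the predictor values of extremal points lie in the compact interval
\begin{equation}
T_0=\{t:\varphi(t)\ge\varphi(0)/6\},\label{e-T0}
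\end{equation}
and the points $t'$ in $({\rm C}_\kappa)$ lie within $3/\varphi(0)$ of $T_0$. Any $\kappa\ge1$ that bounds $|(1/\varphi)'|$ on this neighbourhood will do.

\medskip\noindent{\bf Volumes.} In Example 1 take an interior point $\theta^\circ$ of $\Theta_1$. Since its intercept can be varied within $\Theta_1$, its predictor takes both signs on $\X$ and vanishes at an interior point. So for all $\theta$ near $\theta^\circ$, the region $\X$ contains a ball of fixed radius centred on the hyperplane $f^\trp(x)\theta=0$. For large $\lambda$ this ball contains a simplex of volume at least $c/\lambda$ on which $|\lambda f^\trp(x)\theta|\le1$. Thus $J(\lambda\theta)\ge c'/\lambda$, and $V\ge c''\lambda^{p-1}$.

In the decay model the optimal points are $0$ and $1/\beta_2$, so $J=(\beta_1/\sigma)^2/(e\beta_2)$, and integration gives $V=\sinh(1)\log\lambda$. Up to absolute constants $\Vert a\Vert_\theta$ equals $|a_1|+|a_2|/\beta_2$; the lower bound follows by evaluating at the two optimal points. For $\lambda\ge2$, every $\theta\in\Theta$ is a corner of a rectangle in $\Theta$ with sides $1/2$ and $\beta_2/4$. Hence $\omega$ is bounded below by an absolute constant.

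\subsection{Proofs of the lemmas}
{\bf Proof of Lemma \ref{l-core}}\\[.5ex]
Write $\varphi_x=\varphi(f^\trp(x)\theta)$. Choose $a$ with $\Vert a\Vert_\theta=1$ and $f^\trp(x)a=1/\varphi_x$, and choose $z$ with $\varphi_z\ge\varphi_0$. For $0<u<1$ there is $y\in\X$ with $f(y)=(1-u)f(x)+uf(z)$. Then
\[
\frac{1-u}{\varphi_x}-\frac u{\varphi_z}\ \le\ f^\trp(y)a\ \le\ \frac1{\varphi_y}\ \le\ \bigl((1-u)\varphi_x^{-1/2}+u\varphi_z^{-1/2}\bigr)^2.
\]
With $w=(\varphi_x/\varphi_z)^{1/2}$ this reads $1-u-uw^2\le(1-u+uw)^2$. Comparing derivatives at $u=0$ gives $(1+w)^2\ge2$. So $w^2\ge3-2\sqrt2>1/6$.
\eop

\noindent{\bf Proof of Lemma \ref{l-ex}}\\[.5ex]
Let $A=\sum_if_\theta(x_i)f_\theta^\trp(x_i)$, $h(x,z)=f_\theta^\trp(x)A^{-1}f_\theta(z)$ and $h_i=h(x_i,x_i)\le1$. Replacing $x_i$ by $x$ multiplies $\det A$ by $(1+h(x,x))(1-h_i)+h(x,x_i)^2$. This factor is at most one, so
\begin{equation}
(1-h_i)\,h(x,x)+h(x,x_i)^2\le h_i\quad\mbox{for all }x\in\X.\label{e-ex}
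\end{equation}
In particular $h_i>0$. Inserting $h(x,x)\ge h(x,x_i)^2/h_i$ gives $|h(x,x_i)|\le h_i$. This is (i), with $a=A^{-1}f_\theta(x_i)$.

We have $\sum_ih_i=p$ and $\sum_ih(x,x_i)^2=h(x,x)$. Summing (\ref{e-ex}) over $i$ therefore gives $h(x,x)\le c_q$, and (ii) follows by the Cauchy-Schwarz inequality.

For (iii), draw $q$ points independently from a locally D-optimal design. By the Cauchy-Binet formula, the expected determinant of their information matrix is $d_*(\theta)\prod_{i=0}^{p-1}(1-i/q)$. The product is at least $(1-(p-1)/q)^p$, and also at least $p!/p^p\ge e^{-p}$.
\eop

\noindent{\bf Proof of Lemma \ref{l-stab}}\\[.5ex]
Letting $t'\to t$ in $({\rm C}_\kappa)$ gives $|\varphi'(t)|\le\kappa\varphi^2(t)$ at extremal points. Let $\Delta=\theta'-\theta\ne0$, $\theta(u)=\theta+u\Delta$ and $N(u)=\Vert\Delta\Vert_{\theta(u)}$ for $0\le u\le1$. If $x$ is $\theta(u)$-extremal, then
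\begin{equation}
\Bigl|\frac{\partial}{\partial u}\log\varphi\bigl(f^\trp(x)\theta(u)\bigr)\Bigr|\le\kappa\,|f_{\theta(u)}^\trp(x)\Delta|\le\kappa N(u).\label{e-der}
\end{equation}
For $a\ne0$ the functions $u\mapsto\Vert a\Vert_{\theta(u)}$ and $u\mapsto d_q(\theta(u))$ are positive maxima of functions with uniformly bounded derivatives. So they are Lipschitz, and at an interior point of differentiability the derivative equals that of any function attaining the maximum. The maximizing points are extremal, by definition in the first case and by Lemma \ref{l-ex}(i) in the second. By (\ref{e-der}), almost everywhere,
\begin{equation}
\Bigl|\frac{\rm d}{{\rm d}u}\log\Vert a\Vert_{\theta(u)}\Bigr|\le\kappa N(u),\qquad
\Bigl|\frac{\rm d}{{\rm d}u}\log d_q(\theta(u))\Bigr|\le2p\,\kappa N(u).\label{e-sc}
\end{equation}
For the second bound we used that the derivative $M'$ of the information matrix of a maximizing design satisfies $-2\kappa NM\le M'\le2\kappa NM$, and that $(\log\det M)'={\rm tr}(M^{-1}M')$.

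Taking $a=\Delta$ gives $|(1/N)'|\le\kappa$. Hence $N(u)\le N(0)/(1-\gamma u)$ and $\int_0^1\kappa N\le-\log(1-\gamma)$. Integration of (\ref{e-sc}) proves (i) and (iii). The left side of (ii) is at most $\int_0^1N$, which proves (ii).

In (iv) we may assume $\gamma\le1/4$. The points $x$ of $\eta$ are $\theta$-extremal, so $({\rm C}_\kappa)$ gives $\varphi(f^\trp(x)\theta')\ge\varphi(f^\trp(x)\theta)/(1+\gamma)$. Together with (iii), $\eff_q(\eta,\theta')\ge(1-\gamma)^2/(1+\gamma)^2\ge1-4\gamma$.
\eop

\noindent{\bf Proof of Lemma \ref{l-post}}\\[.5ex]
(i) The response distributions are mutually absolutely continuous, so $\E Q^2=1$ and $\E(1-Q)^2=2(1-\E Q)$. Put $w=q\rho^2/4$. We may assume $w<1$, since otherwise the claim is trivial. By Lemma \ref{l-stab}(ii), $S_j(\theta)/8\le q(4\rho/3)^2/8\le w$. By (\ref{e-aff}), the factor contributed to $Q$ by a selected step has conditional expectation at least $1-w$. Dividing each such factor by $1-w$ produces a submartingale. Hence $\E Q\ge(1-w)^N\ge1-Nw$.

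\smallskip\noindent
(ii) Let $Q_j(\theta)$ be the square root of the likelihood ratio from the first $j$ steps, and $Z_j=\int Q_j\,{\rm d}\nu$, so that ${\rm d}\nu_j=Q_j\,{\rm d}\nu/Z_j$. By (\ref{e-aff}),
\[
\E(Z_{j+1}\,|\,{\cal F}_j)\le Z_j\bigl(1-g_j(\nu)\bigr)\le Z_j\,e^{-g_j(\nu)}.
\]
Thus $Z_k\exp(\sum_{j<k}g_j(\nu))$ has expectation at most one, and it exceeds $3/\delta$ with probability at most $\delta/3$.

Let $\overline Q$ be the $\nu$-average of $Q_k$ over $B(\rho)$. By (i) and Jensen's inequality, $\E(1-\overline Q)^2\le n\rho^2/2\le\delta/32$. So, outside an event of probability at most $\delta/8$, we have $\overline Q\ge1/2$ and $Z_k\ge\nu(B(\rho))/2$. Since $\delta/3+\delta/8<\delta/2$, the claim follows.
\eop

\noindent{\bf Proof of Lemma \ref{l-prior}}\\[.5ex]
By convexity, $B(\rho)$ contains the image of $B(r)$ under the homothety with centre $\thb$ and ratio $\rho/r$. Hence ${\rm vol}\,B(r)/{\rm vol}\,B(\rho)\le(n/\delta)^{p/2}$. Likewise $B(r)$ contains a homothetic image of $\Theta$ with ratio $\min\{1,r/R\}$. This proves the claims for the uniform prior.

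By Lemma \ref{l-stab}(iii), $(3/4)^p\le J(\theta)/J(\thb)\le(4/3)^p$ on $B(r)$. Since $(4/3)^4<4$, the bound on $\Lambda$ holds for $\pi^J$ too. Let $z_1,\ldots,z_p$ attain $J(\thb)$. By Cramer's rule each $f_\thb(x)$ is a linear combination of the $f_\thb(z_i)$ with coefficients in $[-1,1]$. So the unit ball of $\Vert\cdot\Vert_\thb$ contains $\{a:\sum_i|f_\thb^\trp(z_i)a|\le1\}$, which has volume $2^p/(p!\,J(\thb))$. Therefore
\[
\pi^J(B(r))\ge\frac{(3/4)^p\,\omega(\thb)\,(2r)^p}{p!\,V}\ge\frac{\omega(\thb)}{(3\kappa p)^p\,V}.
\]
\eop

\subsection{Proofs of the theorems}
{\bf Proof of Theorem \ref{t-main}}\\[.5ex]
Let $\pi'$ be $\pi$ conditioned on $B(r)$. Then $\pi'_j$ is $\pi_j$ conditioned on $B(r)$. By Lemma \ref{l-post}(ii), with probability at least $1-\delta$,
\begin{equation}
\sum_{j<k}g_j(\pi)\le H+\Lambda\quad\mbox{and}\quad\sum_{j<k}g_j(\pi')\le\Lambda.\label{e-bud}
\end{equation}
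We argue pathwise on this event, in three parts. Put $m=\max\{1,c_q\}$ and $b=r/(2\sqrt m)$. For a given step $j$, with points $x_1,\ldots,x_q$, define
\[
u(\theta)=\bigl(f_{\theta_j}^\trp(x_i)(\theta-\theta_j)\bigr)_{1\le i\le q},\qquad\overline u=u(\thb),\qquad D_j=|\overline u|,
\]
where $|\cdot|$ is the Euclidean norm. By Lemma \ref{l-ex}(ii),
\begin{equation}
\Vert\theta-\thb\Vert_{\theta_j}\le\sqrt{c_q}\,|u(\theta)-\overline u|,\qquad\mbox{in particular}\quad\Vert\thb-\theta_j\Vert_{\theta_j}\le\sqrt{c_q}\,D_j.\label{e-span}
\end{equation}

\noindent\underline{Part 1: each batch separates $\thb$ from a half-space.}
Let $[\,\cdot\,]$ denote truncation to $[-2r,2r]$, and let $t_i=f^\trp(x_i)\theta_j$. Since $x_i$ is $\theta_j$-extremal, $({\rm C}_\kappa)$ gives $\varphi(t')\ge\frac23\varphi(t_i)$ for all $t'\in T$ with $\varphi(t_i)|t'-t_i|\le2r$. Integrating $\varphi$ between the predictor values of $\theta$ and $\thb$ yields
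\begin{equation}
S_j(\theta)\ge\frac49\sum_{i=1}^q\bigl([u_i(\theta)]-[\overline u_i]\bigr)^2\quad\mbox{for all }\theta\in\Theta.\label{e-clip}
\end{equation}
Suppose first that $\max_i|\overline u_i|\le r$. Then either no truncation occurs in (\ref{e-clip}), or one of the squares is at least $r^2$. Since $1-e^{-y/18}\ge y/20$ for $0\le y\le r^2\le1/16$, we get
\begin{equation}
1-e^{-S_j(\theta)/8}\ge\tfrac1{20}\min\{|u(\theta)-\overline u|^2,\,r^2\}\quad\mbox{for all }\theta\in\Theta.\label{e-near}
\end{equation}
In this case put ${\cal H}_j=\{\theta\in\Theta:u(\theta)^\trp\overline u\le0\}$. On this set $|u(\theta)-\overline u|\ge D_j$.

If instead $|\overline u_i|>r$ for some $i$, put ${\cal H}_j=\{\theta\in\Theta:u_i(\theta)\overline u_i\le0\}$. On this set the $i$-th square in (\ref{e-clip}) is at least $r^2$.

In both cases ${\cal H}_j$ is either $\Theta$ or its intersection with a closed half-space containing $\theta_j$. Hence
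\begin{equation}
\pi_j({\cal H}_j)\ge\alpha,\qquad1-e^{-S_j/8}\ge\tfrac1{20}\min\{D_j^2,\,r^2\}\ \mbox{ on }{\cal H}_j.\label{e-half}
\end{equation}

\noindent\underline{Part 2: the exceptional steps.}
Let ${\cal E}$ consist of the steps $j<k$ with $D_j>b$ or $\pi_j(\Theta\setminus B(r))>\alpha/2$. If $D_j>b$, then $g_j(\pi)\ge\alpha b^2/20$ by (\ref{e-half}).

Now let $j\in{\cal E}$ and $D_j\le b$. By (\ref{e-span}), $\kappa\Vert\thb-\theta_j\Vert_{\theta_j}\le1/8$. So Lemma \ref{l-stab}(i) and (\ref{e-span}) show that every $\theta\in\Theta\setminus B(r)$ satisfies
\[
|u(\theta)-\overline u|\ge\Vert\theta-\thb\Vert_{\theta_j}/\sqrt m\ge\tfrac78\,r/\sqrt m\ge b.
\]
As $D_j\le r$, inequality (\ref{e-near}) applies and gives $g_j(\pi)\ge\alpha b^2/40$. By (\ref{e-bud}), $|{\cal E}|\le40(H+\Lambda)/(\alpha b^2)$. Since $b^{-2}=64\kappa^2m$, this is the first bound in (\ref{e-main1}).

\smallskip\noindent\underline{Part 3: the other steps.}
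If $j\notin{\cal E}$, then $\pi'_j({\cal H}_j)\ge\pi_j({\cal H}_j\cap B(r))\ge\alpha/2$. So $g_j(\pi')\ge\alpha D_j^2/40$ by (\ref{e-half}), and (\ref{e-bud}) gives $\sum_{j\notin{\cal E}}D_j^2\le40\Lambda/\alpha$. By Lemma \ref{l-stab}(iv) and (\ref{e-span}),
\[
0\le1-\eff_q(\eta_j,\thb)\le4\kappa\sqrt{c_q}\,D_j.
\]
This proves the second bound in (\ref{e-main1}). Finally, concavity of $\det^{1/p}$ gives $\eff_q(\xi_k,\thb)\ge\frac1k\sum_{j<k}\eff_q(\eta_j,\thb)$, and (\ref{e-main2}) follows by the Cauchy-Schwarz inequality.
\eop

\noindent{\bf Proof of Corollary \ref{c-unif}}\\[.5ex]
Each $\pi_j$ is log-concave, so $\alpha=1/e$ is attained. By Lemma \ref{l-prior}, $H+\Lambda\le C_1p(\ell+\log k)$ in both cases, where all constants depend only on $\kappa$.

In (i) we have $c_q=p$, and (\ref{e-main2}) gives the claim once $k\ge C_2p^2(\ell+\log k)/\varepsilon^2$. In (ii) we have $c_q\le\varepsilon$, and (\ref{e-main2}) gives $\eff_q\ge1-\varepsilon/2$ once $k\ge C_2p(\ell+\log k)/\varepsilon$. Then $\eff_*\ge(1-\varepsilon/2)^2\ge1-\varepsilon$ by Lemma \ref{l-ex}(iii). In both cases the term $\log k$ is absorbed by taking $C$ large.
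\eop

\noindent{\bf Proof of Theorem \ref{t-clt}}\\[.5ex]
The assumptions imply $k\to\infty$. Apply Theorem \ref{t-main} and Lemma \ref{l-prior} with $\delta=1/k$. In probability, $|{\cal E}|/k\to0$ and $\eff_*(\xi_k,\thb)\to1$. Let $(X_i,Y_i)$, $1\le i\le n$, be the observations, and put $a_i=M_*^{-1/2}(\thb)f_\thb(X_i)$. By the Kiefer-Wolfowitz equivalence theorem, $|M_*^{-1/2}(\thb)f_\thb(x)|^2\le p$ for all $x$. So $\frac1n\sum a_ia_i^\trp$ has trace at most $p$, while its determinant tends to one in probability. By the equality case of the arithmetic-geometric mean inequality and compactness, this matrix tends to $I_p$ in probability.

Call step $j$ {\em close} if $D_j\le b$, in the notation of the proof of Theorem \ref{t-main}. This event belongs to ${\cal F}_j$, and all other steps belong to ${\cal E}$. Writing $\sum'$ for sums over the observations of close steps, we therefore still have $\frac1n\sum'a_ia_i^\trp\to I_p$ in probability. In close steps the values $\overline t_i=f^\trp(X_i)\thb$ lie within $6/\varphi(0)$ of the interval (\ref{e-T0}), hence in a fixed compact set.

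Fix $h\in\RR^p$ and let $\theta(h)=\thb+n^{-1/2}M_*^{-1/2}(\thb)h$. Then $\Vert\theta(h)-\thb\Vert_\thb\le|h|\sqrt{p/n}$, so $\theta(h)\in B(r)$ eventually. Split the log-likelihood ratio of $\theta(h)$ against $\thb$ as ${\cal L}(h)={\cal L}_1(h)+{\cal L}_2(h)$, where ${\cal L}_1$ comes from the close steps.

\smallskip\noindent\underline{Ad ${\cal L}_1$.}
Let $l(y,t)$ be the log-likelihood of one response, with primes denoting derivatives in $t$. The predictor at $X_i$ changes by $n^{-1/2}a_i^\trp h/\varphi(\overline t_i)$. Taylor expansion gives
\[
{\cal L}_1(h)=h^\trp W+\frac1{2n}{\sum}'(a_i^\trp h)^2\,\frac{l''(Y_i,\overline t_i)}{\varphi^2(\overline t_i)}+O(n^{-1/2}),\qquad
W=\frac1{\sqrt n}{\sum}'a_i\,\frac{l'(Y_i,\overline t_i)}{\varphi(\overline t_i)}.
\]
All summands are bounded. Given the earlier observations, $l'/\varphi$ has mean $0$ and variance $1$, and $l''/\varphi^2$ has mean $-1$. The martingale central limit theorem \cite[Corollary 3.1 and the remarks following it]{HH} shows that $W$ is asymptotically ${\rm N}(0,I_p)$. Chebyshev's inequality gives ${\cal L}_1(h)=h^\trp W-|h|^2/2+o_P(1)$.

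\smallskip\noindent\underline{Ad ${\cal L}_2$.}
Let $\gamma>0$, and let ${\cal L}_2^\gamma$ come from the first $\lfloor\gamma k\rfloor$ steps that are not close. Then ${\cal L}_2^\gamma={\cal L}_2$ with probability tending to one. By Lemma \ref{l-post}(i), $\E(1-e^{{\cal L}_2^\gamma(h)/2})^2\le\gamma p|h|^2/2$. Since $\gamma$ is arbitrary, ${\cal L}_2(h)=o_P(1)$.

\smallskip
Thus the concave function ${\cal L}$ on $\RR^p$ equals $h^\trp W-|h|^2/2+o_P(1)$ at each $h$, with $W$ bounded in probability. By the convexity argument of Hjort and Pollard \cite[Basic Corollary]{HP}, its maximizers equal $W+o_P(1)$. The corresponding parameter points lie in $\Theta$ with probability tending to one, and then they are the maximum likelihood estimates.
\eop

\noindent{\bf Proof of Theorem \ref{t-low}}\\[.5ex]
First fix an $n$-point design $\xi$ with points $x_1,\ldots,x_n$. For a $p$-element subset $I$ of the indices put $F_I(\theta)=\det[f_\theta(x_i)]_{i\in I}$. If $F_I$ is not identically zero, it is the Jacobian of the injective map $\theta\mapsto(s(f^\trp(x_i)\theta))_{i\in I}$ from $\Theta$ into $s(T)^p$. Hence $\int_\Theta|F_I|\le L^p$. If $\eff_p(\xi,\theta)\ge\beta$, the Cauchy-Binet formula gives
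\[
J(\theta)\le(p/\beta)^{p/2}\sqrt{\det M(\xi,\theta)}\le\Bigl(\frac p{\beta n}\Bigr)^{p/2}\sum_I|F_I(\theta)|.
\]
There are at most $(en/p)^p$ subsets, so
\begin{equation}
\pi^J\bigl(\{\theta:\eff_p(\xi,\theta)\ge\beta\}\bigr)\le\frac1V\Bigl(\frac{e^2L^2n}{\beta p}\Bigr)^{p/2}.\label{e-fix}
\end{equation}

We pass to adaptive schemes with the maximized density of Shtarkov \cite{Sh}. Let $p_t$ be the response density at predictor value $t$, and $\overline p=\max_{t\in T}p_t$. For any $t_0\in T$ we have $\overline p\le p_{t_0}+\int_T|\partial p_t/\partial t|\,{\rm d}t$. By the Cauchy-Schwarz inequality, $|\partial p_t/\partial t|$ has total mass at most $\varphi(t)$. So $\overline p$ has total mass at most $1+L$. Given the randomization, $\xi$ is a function of the responses $y_1,\ldots,y_n$, whose joint density under any $\theta$ is at most $\prod_i\overline p(y_i)$. Fubini's theorem and (\ref{e-fix}) prove the first claim.

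Bernoulli responses can be generated, simultaneously for all $\theta$, as the indicators of $U_i\le G(f^\trp(X_i)\theta)$ with independent uniform variables $U_i$. Fix these and the randomization. For a given history, the responses of the next stage record which of at most $n$ half-spaces contain $\theta$. In $\RR^p$ there are at most $\sum_{i\le p}\binom ni\le(en/p)^p$ such patterns. So $\xi$ takes at most $(en/p)^{p(K-1)}$ values as $\theta$ varies. Apply (\ref{e-fix}) to each value and take expectations.
\eop

\noindent{\bf Proof of Theorem \ref{t-match}}\\[.5ex]
A successful scheme has $n\ge p$. Since $\eff_*\le\eff_p$, Theorem \ref{t-low} with $\beta=1-\varepsilon$ gives $2+V\le C_1^n$, where $C_1$ depends only on $p,L_0,\varepsilon,\delta$. This is the lower bound.

For the stated versions of the algorithm, Lemma \ref{l-prior} gives $H\le C_2\log(2+V)$ and $\Lambda\le C_2\log(2k)$. By (\ref{e-main2}), $\eff_q(\xi_k,\thb)\ge1-\varepsilon/2$ with probability at least $1-\delta$ whenever $k\ge C_3\log(2+V)$. Now use Lemma \ref{l-ex}(iii), or $({\rm SD}^*)$ if $q=p$.
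\eop

\noindent{\bf Proof of Theorem \ref{t-dim}}\\[.5ex]
We use the standard hypercube argument with Fano's inequality. Let $m=p-1$, let $\tau$ be uniform on $\{-1,1\}^m$, and let the true predictor be $t(x)=12\,\tau^\trp x/m$.

Let $P$ be the product distribution on the vertices of $\X$ with mean $\tau/2$. The design with weights proportional to $P(x)e^{-t(x)}$ has information matrix $\E_P(ff^\trp)/\E_Pe^{-t}$. Here $\det\E_P(ff^\trp)=(3/4)^m$, and $\E_Pe^{-t}\le e^{-6+72/m}$ by Hoeffding's lemma. Hence $d_*^{1/p}\ge\frac34e^{6-72/m}$. On the other hand $|f|^2\le p$, so the design of the scheme satisfies $(\det M)^{1/p}\le{\rm tr}M/p\le\frac1n\sum_ie^{t(X_i)}$. Averaging over $\tau$ and the data,
\begin{equation}
\E\,\eff_*\le\tfrac43\,e^{72/m}\Bigl(e^{-3}+e^6\max_i\PP\bigl(\tau^\trp X_i\ge m/4\bigr)\Bigr).\label{e-dim}
\end{equation}

Changing one sign of $\tau$ changes each predictor value by at most $24/m$. The Kullback-Leibler divergence between the two laws of the data is therefore at most $\frac12ne^{12}(24/m)^2$. The signs are independent, so the mutual information ${\cal I}$ between $\tau$ and the data is at most the sum, over the signs, of the conditional mutual informations given all other signs. Thus ${\cal I}\le288\,e^{12}n/m$.

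If $\tau$ and $X_i$ were independent, the probability in (\ref{e-dim}) would be at most $e^{-m/32}$, by Hoeffding's inequality. By Fano's inequality the actual probability is therefore at most $32({\cal I}+\log2)/m$. Since $\frac43e^{-3}<0.07$, the right side of (\ref{e-dim}) is below $1/10$ when $m$ is large and $n/m^2$ is small.
\eop

\noindent{\bf Proof of Theorem \ref{t-ml}}\\[.5ex]
The true predictor equals $-3\lambda/8$ at $0$ and is at least $3\lambda/8$ on $[1/2,1]$. Also $G(t)\le e^t$ and $1-G(t)\le e^{-t}$. So, with probability at least $1-\lambda e^{-3\lambda/8}$, none of the first $\lfloor\lambda\rfloor$ observations is a response $1$ at $0$ or a response $0$ in $[1/2,1]$. We argue on this event, whose probability is at least $1-e^{-\lambda/4}$ for large $\lambda$.

Suppose that at most $\lambda$ points have been used, and that all except the initial point $0$ lie in $[1/2,1]$. Let $z$ be the smallest of the latter, and let $\widehat t(x)=\widehat\vartheta_1+\widehat\vartheta_2x$ be the maximum likelihood predictor. We claim that
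\begin{equation}
\widehat t(z)\le\log(6\lambda).\label{e-creep}
\end{equation}
If $\widehat\vartheta_1=-\widehat\vartheta_2$, then $\widehat t(z)\le0$. Otherwise the intercept can be decreased within $\Theta$, so the derivative of the log-likelihood in $\vartheta_1$ is nonnegative. With $u_i=\exp\widehat t(x_i)$, and using $u/(e^u-1)\le e^{-u/2}$, this gives
\[
e^{-2\lambda}\le e^{\widehat t(0)}\le\sum_{i:\,x_i\ge1/2}\frac{u_i}{e^{u_i}-1}\le\lambda\exp\bigl(-\tfrac12e^{\widehat t(z)}\bigr).
\]
So $e^{\widehat t(z)}\le4\lambda+2\log\lambda$, which proves (\ref{e-creep}).

The points $x$ of the next batch are extremal at the estimate. By (\ref{e-T0}), $\widehat t(x)\ge-C_0$ with an absolute constant $C_0>0$. Since $\widehat\vartheta_2\ge\lambda$, it follows that
\[
x\ge z-(C_0+\log(6\lambda))/\lambda.
\]
By induction, starting from $z=1$, all points except the initial point $0$ remain in $[1/2,1]$ for $c\lambda/\log\lambda$ steps.

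Finally, $\varphi^2(t)=u^2/(e^u-1)\le\min\{u,6/u\}\le6e^{-|t|}$, where $u=e^t$. During these steps, therefore, $(\det M(\xi_k,\thb))^{1/2}\le\frac12{\rm tr}M(\xi_k,\thb)\le6e^{-3\lambda/8}$. The points $1/4$ and $1/4+1/\lambda$ show that $d_2(\thb)^{1/2}\ge c'/\lambda$. Hence $\eff_2(\xi_k,\thb)\le e^{-\lambda/4}$ for large $\lambda$.
\eop

\end{document}
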